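\documentclass[fleqn]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\boldsymbol{\mathcal{Q}}}
\newcommand{\tP}{\mathbf{P}}
\newcommand{\tQ}{\mathbf{Q}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{An Elementary Convergence Proof for I-Divergence Nonnegative
Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the EM type algorithm that approximates a
nonnegative matrix, in I-divergence, by a product of two nonnegative
matrices. The main theorem of Finesso and Spreij on this algorithm
asserts that its iterates converge from every positive initial
value. Their proof has a gap, since it infers convergence from
square summability of the increments. We give a short and complete
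proof of the theorem, covering zero entries in the data, limits on
the boundary and factors with a vanishing column. The key fact is
that the square roots of the update gains are summable. For related
algorithms such facts are obtained from the {\L}ojasiewicz gradient
inequality. Here the only tools beyond calculus and linear algebra
are Sard's theorem and the area formula.
\end{abstract}

\section{Introduction}

Approximate Nonnegative Matrix Factorization (NMF) asks for
nonnegative matrices $W$ and $H$, of prescribed inner size, whose
product is close to a given nonnegative matrix $V$. Lee and Seung
\cite{ls1999,ls2001} proposed multiplicative updates to minimize the
I-divergence $D(V||WH)$. Finesso and Spreij \cite{fs} identified the
simultaneous form of these updates as an alternating minimization in
the sense of Csisz\'ar and Tusn\'ady \cite{ct}. From two Pythagorean
rules they computed the gain of one iteration, and from the gain they
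concluded that the iterates converge \cite[Theorem~6.1]{fs}. This
last step is not justified, see remark~\ref{rem:gap}, and we are not
aware of a complete proof in the literature. In the present paper we
prove the theorem as stated, without using any result of \cite{fs}.

The later NMF results known to us are of a different kind. Zhao and
Tan \cite{zt} obtain convergence to the {\em set} of stationary
points of a regularized problem, while in \cite{hg,leplat} the
iterates of related algorithms are shown to converge under extra
conditions on the feasible set. The closest work concerns entropic
mirror descent and other Bregman methods. Chen and So \cite{cs},
Chen, Fan and So \cite{cfs}, and Salek and Hayashi
\cite[Theorem~2.4]{sh} prove convergence, boundary limits included,
by measuring gradients in square root coordinates and invoking the
{\L}ojasiewicz inequality for subanalytic functions. We use the same
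coordinates, but replace that deep inequality by a one page volume
estimate. The idea of selecting points of small gradient on each
level set, and of controlling them by counting solutions of algebraic
equations, is taken from the work of D'Acunto and Kurdyka \cite{dk}
on gradient trajectories. We carry it out by adding a linear term to
a minimization problem and integrating a Jacobian, as in the
Aleksandrov maximum principle \cite[Section~9.1]{gt}. In this way no
semialgebraic or subanalytic geometry is needed.

Section~\ref{sec:problem} recalls the algorithm and states the
theorem. In section~\ref{sec:gain} we show that the update gain
dominates both the squared increments and the squared gradient. In
section~\ref{sec:sum} we prove that the second property forces the
square roots of the gains to be summable. The theorem follows in
section~\ref{sec:conv}. The final section~\ref{sec:loj}, which is not
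part of the proof, compares it with the approach through the
{\L}ojasiewicz inequality.

\section{Preliminaries and problem statement}\label{sec:problem}

For $p,q\geq 0$ let $D(p||q)=p\log(p/q)-p+q\in[0,\infty]$, where
$D(0||q)=q$ and $D(p||0)=\infty$ if $p>0$. The I-divergence of two
arrays is the sum of the divergences of their entries. We set $0/0=0$
and write $|\cdot|$ for the Euclidean norm.

We adopt the normalization and notation of \cite{fs}. The data are an
integer $k\geq1$ and a matrix $P\in\R_+^{m\times n}$ with
$\sum_{ij}P(ij)=1$. One wants to minimize $D(P||Q_-Q_+)$ over
$Q_-\in\R_+^{m\times k}$ and $Q_+\in\R_+^{k\times n}$. The algorithm
starts from matrices $Q^0_-$, $Q^0_+$ with positive entries. At step
$t$ it forms the product $Q^t=Q^t_-Q^t_+$ and the tensors
\begin{equation}\label{eq:tensors}
\tQ^t(ilj)=Q^t_-(il)Q^t_+(lj),\qquad
\tP^t(ilj)=\frac{P(ij)}{Q^t(ij)}\,\tQ^t(ilj),
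\end{equation}
and then updates both factors by
\begin{equation}\label{eq:alg}
Q_-^{t+1}(il)=\sum_j\tP^t(ilj),\qquad
Q_+^{t+1}(lj)=\frac{\sum_i\tP^t(ilj)}{\sum_{ij'}\tP^t(ilj')}.
\end{equation}
Let $\bq$ be the set of tensors $Q_-(il)Q_+(lj)$ with
$Q_-,Q_+\geq0$, $\sum_{il}Q_-(il)=1$ and $Q_+$ row stochastic.

\begin{thm}\label{thm:conv}
For every positive initial value, the matrices $Q^t_-$ have a limit
$Q^\infty_-$ and the tensors $\tQ^t$ have a limit
$\tQ^\infty\in\bq$. The $l$-th row of $Q^t_+$ converges whenever
$\sum_iQ_-^\infty(il)>0$.
\end{thm}
This is Theorem~6.1 of \cite{fs}, where the last condition is
misprinted with $Q_+^\infty$ in place of $Q_-^\infty$ (we refer to
the arXiv text). We prove it in section~\ref{sec:conv}.

\begin{remark}\label{rem:gap}
{\em The argument in \cite{fs} establishes
$\sum_t|\sqrt{\tQ^{t+1}}-\sqrt{\tQ^t}|^2<\infty$, with entrywise
square roots, and infers that $(\tQ^t)$ is a Cauchy sequence. This
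does not follow. The probability vectors $(q_t,1-q_t)$ with
$q_t=\frac12+\frac14\sin\log t$ satisfy the same bound, since the
terms are $O(t^{-2})$, and have no limit.}
\end{remark}

We make one harmless reduction. By (\ref{eq:alg}) and induction, for
$t\geq1$ the entries of $Q^t_-$ sum to one and $Q^t_+$ is row
stochastic. Moreover $Q^t_-(il)=0$ exactly when row $i$ of $P$ is
zero, and $Q^t_+(lj)=0$ exactly when column $j$ of $P$ is zero. Such
rows and columns contribute nothing to the sums in (\ref{eq:alg}).
Deleting them and counting time from the first iterate, we may assume
that {\em for all $t\geq0$ the factors have positive entries and
satisfy these two normalizations}. The matrix $P$ may still have zero
entries.

\section{The update gain}\label{sec:gain}

The gain of step $t$ is $g_t=D(P||Q^t)-D(P||Q^{t+1})$. We follow the
algorithm through three marginals of $\tQ^t$,
\begin{align*}
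A^t(il)&=\sum_j\tQ^t(ilj)=Q^t_-(il),\qquad
c^t(l)=\sum_{ij}\tQ^t(ilj),\\
B^t(lj)&=\sum_i\tQ^t(ilj)=c^t(l)Q^t_+(lj).
\end{align*}
Working with $B^t$ instead of $Q^t_+$ will spare us any lower bound
on $c^t(l)$. We have $\tQ^t(ilj)=A^t(il)B^t(lj)/c^t(l)$, and
(\ref{eq:alg}) takes the symmetric form
\begin{equation}\label{eq:AB}
A^{t+1}(il)=\sum_j\tP^t(ilj),\qquad B^{t+1}(lj)=\sum_i\tP^t(ilj).
\end{equation}

\begin{lem}\label{lem:gain}
There is a constant $M\geq 1$ such that for all $t$
\begin{equation}\label{eq:chi}
\sum_{il}\frac{(A^{t+1}(il)-A^t(il))^2}{A^t(il)}
+\sum_{lj}\frac{(B^{t+1}(lj)-B^t(lj))^2}{B^t(lj)}\leq 4Mg_t.
\end{equation}
\end{lem}
{\bf Proof.} We begin with the usual EM estimate \cite{dlr}. The
ratio $Q^{t+1}(ij)/Q^t(ij)$ is the average over $l$ of
$\tQ^{t+1}(ilj)/\tQ^t(ilj)$ with weights $\tQ^t(ilj)/Q^t(ij)$. By
concavity of the logarithm and (\ref{eq:AB}),
\begin{align*}
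g_t&=\sum_{ij}P(ij)\log\frac{Q^{t+1}(ij)}{Q^t(ij)}
\geq\sum_{ilj}\tP^t(ilj)\log\frac{\tQ^{t+1}(ilj)}{\tQ^t(ilj)}\\
&=D(A^{t+1}||A^t)+D(B^{t+1}||B^t)-D(c^{t+1}||c^t).
\end{align*}
Since $c^t$ is a marginal of both $A^t$ and $B^t$, the log-sum
inequality shows that the last divergence is at most each of the
other two. Hence
\begin{equation}\label{eq:two}
0\leq D(A^{t+1}||A^t)+D(B^{t+1}||B^t)\leq 2g_t.
\end{equation}
In particular $D(P(ij)||Q^t(ij))\leq D(P||Q^t)\leq D(P||Q^0)$, so
$Q^t(ij)$ is bounded away from zero if $P(ij)>0$. Choose $M\geq1$
with $P\leq MQ^t$ entrywise for all $t$. Then $\tP^t\leq M\tQ^t$, and
(\ref{eq:AB}) gives $A^{t+1}\leq MA^t$ and $B^{t+1}\leq MB^t$. For
$0<p\leq Mq$, Taylor's formula yields, with some $\xi$ between $p$
and $q$,
\[
D(p||q)=\frac{(p-q)^2}{2\xi}\geq\frac{(p-q)^2}{2Mq}.
\]
Applying this to each entry in (\ref{eq:two}) we get (\ref{eq:chi}).
\hfill$\square$

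\medskip
The left hand side of (\ref{eq:chi}) also controls the gradient of
the objective function, provided that we take as variables the square
roots of the entries. For {\em real} matrices $a\in\R^{m\times k}$
and $b\in\R^{k\times n}$ define
\begin{equation}\label{eq:f}
f(a,b)=D(P||Q_{a,b}),\qquad Q_{a,b}(ij)=\sum_l a_{il}^2b_{lj}^2.
\end{equation}
Let $x^t=(\sqrt{Q^t_-},\sqrt{Q^t_+})$, with entrywise square roots.
Then $|x^t|^2=1+k$ and $g_t=f(x^t)-f(x^{t+1})$.

\begin{lem}\label{lem:grad}
For all $t$ one has $|\nabla f(x^t)|^2\leq16Mg_t$.
\end{lem}
{\bf Proof.} On the set where $f$ is finite,
\begin{equation}\label{eq:partial}
\begin{split}
\frac{\partial f}{\partial a_{il}}
&=2a_{il}\sum_jb_{lj}^2\Big(1-\frac{P(ij)}{Q_{a,b}(ij)}\Big),\\
\frac{\partial f}{\partial b_{lj}}
&=2b_{lj}\sum_ia_{il}^2\Big(1-\frac{P(ij)}{Q_{a,b}(ij)}\Big),
\end{split}
\end{equation}
where the fractions with $P(ij)=0$ are omitted. By (\ref{eq:tensors})
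and (\ref{eq:AB}), the values of these derivatives at $x^t$ are
\[
\frac{2(A^t(il)-A^{t+1}(il))}{\sqrt{A^t(il)}}
\qquad\mbox{and}\qquad
\frac{2(B^t(lj)-B^{t+1}(lj))}{\sqrt{Q^t_+(lj)}}.
\]
As $Q^t_+(lj)\geq B^t(lj)$, the claim follows from (\ref{eq:chi}).
\hfill$\square$

\section{Summability of the square roots of the gains}\label{sec:sum}

In this section we use two textbook facts about smooth maps on an
open set $\Omega\subset\R^N$.
\begin{itemize}
\item {\em Sard's theorem} \cite{sard}. If $F:\Omega\to\R$ is
$C^\infty$, then its set of critical values $F(\{\nabla F=0\})$ has
Lebesgue measure zero.
\item {\em The area formula} \cite[3.2.3]{federer}. If
$\Psi:\Omega\to\R^N$ is $C^1$, with Jacobian determinant $J\Psi$, and
$E\subset\Omega$ is a Borel set, then
\[
\int_E|J\Psi|=\int_{\R^N}\#\{\xi\in E:\Psi(\xi)=\eta\}\,d\eta.
\]
\end{itemize}
Call a map on $\Omega$ {\em rational} if its components are quotients
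of polynomials whose denominators do not vanish on $\Omega$. Although
the function (\ref{eq:f}) contains logarithms, its gradient
(\ref{eq:partial}) is rational. This will be exploited through the
following standard observation.

\begin{lem}\label{lem:rat}
If $\Psi:\Omega\to\R^N$ is rational, $E\subset\Omega$ is a Borel set
and $\Psi(E)$ is bounded, then $\int_E|J\Psi|<\infty$.
\end{lem}
{\bf Proof.} Any $N+1$ rational functions of $N$ variables satisfy a
nontrivial polynomial identity. Indeed, after clearing denominators,
their $(L+1)^{N+1}$ monomials with exponents at most $L$ lie in a
space of polynomials of dimension $O(L^N)$, so they are linearly
dependent for large $L$. Hence for each coordinate $\xi_\nu$ there is
a nonzero polynomial $p_\nu$ with $p_\nu(\xi_\nu,\Psi(\xi))=0$ on
$\Omega$. The zeros of a nonzero polynomial form a null set, so for
almost every $\eta$ none of the polynomials $p_\nu(\cdot,\eta)$
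vanishes identically. For these $\eta$ the equation $\Psi(\xi)=\eta$
has at most $\prod_\nu\deg p_\nu$ solutions. Now apply the area
formula. \hfill$\square$

\begin{prop}\label{prop:sum}
Let $f:\R^d\to[0,\infty]$ be continuous, and differentiable with a
rational gradient on the open set $\{f<\infty\}$. Let $(x^t)$ be a
bounded sequence in this set and put $g_t=f(x^t)-f(x^{t+1})$. If
$|\nabla f(x^t)|^2\leq Cg_t$ for some $C>0$ and all $t$, then
$\sum_t\sqrt{g_t}<\infty$.
\end{prop}
{\bf Proof.} We first find a point of small gradient on every level
that the sequence jumps over. To this end we add a real variable $v$
and put
\[
F(z)=f(x)-v^2,\qquad z=(x,v)\in\R^{d+1}.
\]
The open intervals $I_t=(f(x^{t+1}),f(x^t))$ are disjoint and have
lengths $g_t\geq0$. For $s\in I_t$ the point
$z^s=(x^t,\sqrt{f(x^t)-s})$ satisfies
\begin{equation}\label{eq:zs}
F(z^s)=s,\qquad|\nabla F(z^s)|^2\leq(C+4)g_t.
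\end{equation}
Since $f(x^t)-s\leq f(x^0)$, we can fix $r>0$ such that
$|z^s|^2\leq r^2-1$ for all these points.

Next we pass from one such point on a level to a whole family. On the
open set $Z=\{z:|z|<r,\ F(z)<\infty,\ \nabla F(z)\neq0\}$ define
\[
h(z)=\log\frac{|\nabla F(z)|^2}{r^2-|z|^2},\qquad
Y(z,\lambda)=\nabla h(z)-\lambda\nabla F(z)\quad(\lambda\in\R).
\]
The map $Y$ is rational on $Z\times\R$. Take $s\in I_t$ which is not
a critical value of $F$, take $y$ in the unit cube
$\Gamma=[0,1]^{d+1}$, and consider the problem
\[
\mbox{minimize}\quad h(z)-y\cdot z\quad\mbox{subject to}\quad
F(z)=s,\quad|z|<r.
\]
The point $z^s$ is feasible. On the compact set $\{F=s,\ |z|\leq r\}$
the function $|\nabla F|$ is bounded away from zero, so that
$h(z)\to\infty$ there as $|z|\to r$. The minimum is therefore
attained at some $z\in Z$, and the Lagrange multiplier rule provides
a $\lambda$ with $Y(z,\lambda)=y$. Comparison with $z^s$ gives
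$h(z)\leq h(z^s)+2r\sqrt{d+1}$, and so, by (\ref{eq:zs}),
\[
|\nabla F(z)|^2\leq r^2e^{h(z)}\leq K^2g_t,\qquad
K=re^{r\sqrt{d+1}}\sqrt{C+4}.
\]
In view of Sard's theorem we have shown that the map
$(F,Y):Z\times\R\to\R^{d+2}$ takes almost every value
$(s,y)\in I_t\times\Gamma$ on the Borel set
\[
E_t=\{(z,\lambda)\in Z\times\R:\ F(z)\in I_t,\ Y(z,\lambda)\in\Gamma,\
|\nabla F(z)|\leq K\sqrt{g_t}\}.
\]

It remains to compare volumes. A determinant is linear in its first
row and $F$ does not depend on $\lambda$, whence
\[
J(F,Y)=\sum_{\nu=1}^{d+1}\frac{\partial F}{\partial z_\nu}\,J(z_\nu,Y).
\]
The box $I_t\times\Gamma$ has volume $g_t$, so the area formula gives
\[
g_t\leq\int_{E_t}|J(F,Y)|
\leq K\sqrt{g_t}\,\sum_{\nu=1}^{d+1}\int_{E_t}|J(z_\nu,Y)|.
\]
The sets $E_t$ are disjoint because the $I_t$ are. Let $E$ be their
union. Dividing by $\sqrt{g_t}$ and summing over the $t$ with $g_t>0$
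we obtain
\[
\sum_t\sqrt{g_t}\leq K\sum_{\nu=1}^{d+1}\int_E|J(z_\nu,Y)|.
\]
Each map $(z_\nu,Y)$ is rational and sends $E$ into
$[-r,r]\times\Gamma$. By lemma~\ref{lem:rat}, with $N=d+2$, the right
hand side is finite. \hfill$\square$

\section{Convergence of the algorithm}\label{sec:conv}

{\bf Proof of theorem~\ref{thm:conv}.} The function (\ref{eq:f}) is
continuous with values in $[0,\infty]$, its gradient is rational
where $f$ is finite, and $|x^t|^2=1+k$. By lemma~\ref{lem:grad} and
proposition~\ref{prop:sum} we have $\sum_t\sqrt{g_t}<\infty$. The
denominators in (\ref{eq:chi}) are at most one, so
\[
|A^{t+1}-A^t|\leq2\sqrt{Mg_t},\qquad|B^{t+1}-B^t|\leq2\sqrt{Mg_t}.
\]
Thus $Q^t_-=A^t$ and $B^t$ have summable increments and converge, and
$c^t(l)$ tends to $c^\infty(l)=\sum_iQ^\infty_-(il)$.

If $c^\infty(l)>0$, then $Q^t_+(lj)=B^t(lj)/c^t(l)$ converges for
every $j$. The limits $Q^\infty_+(lj)$ form a probability vector, and
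\begin{equation}\label{eq:limit}
\tQ^t(ilj)\to Q^\infty_-(il)Q^\infty_+(lj).
\end{equation}
If $c^\infty(l)=0$, then $0\leq\tQ^t(ilj)\leq Q^t_-(il)\to0$, so
(\ref{eq:limit}) holds with any probability vector as the $l$-th row
of $Q^\infty_+$. Since the entries of $Q^\infty_-$ sum to one, the
limit tensor belongs to $\bq$. \hfill$\square$

\section{Relation with the {\L}ojasiewicz inequality}\label{sec:loj}

The gradient inequality of {\L}ojasiewicz \cite{loj} says that, if
$f$ is real analytic near $x^*$, there are $\theta\in(0,1)$ and
$\kappa>0$ such that $|f(x)-f(x^*)|^\theta\leq\kappa|\nabla f(x)|$ in
a neighborhood of $x^*$. A reader willing to quote it can replace
section~\ref{sec:sum} by the following standard argument, see
\cite{ama,sh}.

In the setting of proposition~\ref{prop:sum} let
$f_\infty=\lim f(x^t)$ and $e_t=f(x^t)-f_\infty$. If some $e_t$ is
zero, then all later gains vanish, so assume $e_t>0$. The cluster
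points of $(x^t)$ form a compact set on which $f=f_\infty$ and near
which $f$ is analytic. Covering it by finitely many neighborhoods as
above, and taking the largest $\theta$ and $\kappa$, we get
$e_t^\theta\leq\kappa\sqrt{Cg_t}$ for large $t$. By concavity,
\[
e_t^{1-\theta}-e_{t+1}^{1-\theta}\geq(1-\theta)\frac{g_t}{e_t^\theta}
\geq\frac{1-\theta}{\kappa\sqrt C}\sqrt{g_t},
\]
and the left hand side telescopes.

This is brief because the work is done by the quoted inequality,
whose usual proofs rest on the structure theory of semianalytic sets
or on resolution of singularities. Section~\ref{sec:sum} shows that
theorem~\ref{thm:conv} needs much less, namely the dimension count in
lemma~\ref{lem:rat}.

A second difference with \cite{cs,cfs,sh} is that
proposition~\ref{prop:sum} assumes nothing about the steps
$x^{t+1}-x^t$. In those papers the gain dominates the squared step,
suitably scaled, of the entire iterate. In (\ref{eq:chi}) the $l$-th
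row of $Q^t_+$ enters only with the weight $c^t(l)$, which is allowed
to tend to zero. We measure the gradient in the variables $x^t$ and
the steps in the marginals $(A^t,B^t)$, and for this reason vanishing
columns of $Q^t_-$ require no separate estimate.

\end{document}
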